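# A Short Proof of the Gaussian Asymptotics for Moments of Near Neighbor Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $d_{1,k}$ be the distance from the first of $M$ independent standard Gaussian points in $\Re^n$ to its $k$-th nearest neighbor. Liitiäinen proved that for fixed $n$, $k$ and $\alpha>n$, the sequence $(M\log^{\alpha/2+1-n}M)\,E[d_{1,k}^\alpha]$ has an explicit limit. We give a short, self-contained proof of this theorem, including the constant. It consists of one moment bound, the triangle inequality, the Poisson limit of the binomial law and one application of dominated convergence.

**keywords:** nearest neighbor; Gaussian sample; moments; dominated convergence

## 1 Introduction

Draw $M$ independent points from a density $p$ on $\Re^n$, and let $d_{1,k}$ be the distance from the first point to its $k$-th nearest neighbor. The moments

$$E[d_{1,k}^\alpha]$$

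give the mean power-weighted length of nearest neighbor graphs, and they underlie a family of entropy estimators [4, 6].

For the standard Gaussian density, their behavior changes at $\alpha=n$. When $0<\alpha<n$, they have order $M^{-\alpha/n}$ and are governed by the bulk of the sample. When $\alpha>n$, the sparse outer points dominate, and Liitiäinen [2] showed that

$$E[d_{1,k}^\alpha]\sim C(n,k,\alpha)\,\frac{\log^{n-1-\alpha/2}M}{M}$$

with an explicit constant. His proof, the only one we know of, takes nineteen lemmas. It cuts space into three regions, subdivides two of them dyadically and truncates the distance on the third. Two auxiliary parameters are then removed by iterated limits.

This note proves the same theorem with three short lemmas. The main saving is that the outer tail of the density needs no probabilistic analysis of its own. The distance from $x$ to the $k$-th closest sample point is a 1-Lipschitz function of $x$, so a moment bound on one suitably chosen sphere extends to every point outside it. This yields an integrable majorant on the whole space, and what remains is a pointwise limit.

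## 2 Definitions

The integers $n,k\ge1$ are fixed, and $M>k$. We write $B(x,r)$ for the closed Euclidean ball, $V_n$ for the volume of $B(0,1)$, $y^{(1)}$ for the first coordinate of $y$, and $e_1$ for the first unit vector. Constants denoted by $c(\ldots)$ depend only on the listed arguments.

Except in Theorem 1, the points $X_1,\ldots,X_M$ are independent with density

$$p(x)=(2\pi)^{-n/2}e^{-\|x\|^2/2}. \tag{1}$$

For $x\in\Re^n$, let $d(x)$ be the $k$-th smallest of the numbers $\|X_2-x\|,\ldots,\|X_M-x\|$. Then $d_{1,k}=d(X_1)$, and $X_1$ is independent of the random function $d$. The probability of a ball is denoted by

$$\omega_x(r)=\int_{B(x,r)}p(z)\,dz .$$

The limit is expressed through the two functions

$$f(t)=t^n\int_{B(0,1)}e^{ty^{(1)}}dy,\qquad g(t)=\int_0^\infty \omega^{k-1}e^{-\omega}f^{-1}(\omega t)^\alpha\,d\omega \qquad (t\ge0).$$

By symmetry, $f(t)=t^n\int_{B(0,1)}\cosh(ty^{(1)})\,dy$. Hence $f$ is a continuous increasing bijection of $[0,\infty)$, and its inverse $f^{-1}$ is well defined.

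## 3 Main Results and Previous Work

For comparison, we recall the classical regime in the form given by Penrose and Yukich [4, Theorems 2.1 and 2.3]; see also [1, 6]. This result is not used below.

**Theorem 1** ([4]). *Let $\alpha>0$, and let the sample have a density $p$ satisfying one of the following conditions.*

1. *$\alpha<n$, $\int p^{1-\alpha/n}<\infty$, and $E\|X_1\|^r<\infty$ for some $r>\alpha n/(n-\alpha)$.*
2. *The set $\{p>0\}$ is a finite union of bounded convex sets with nonempty interior, and on it $p$ is bounded away from $0$ and $\infty$.*

*Then, as $M\to\infty$,*

$$M^{\alpha/n}E[d_{1,k}^\alpha]\to V_n^{-\alpha/n}\,\frac{\Gamma(k+\alpha/n)}{\Gamma(k)}\int_{\{p>0\}}p(x)^{1-\alpha/n}dx .$$

Neither condition covers the Gaussian density with $\alpha>n$. That case is the main theorem of [2], which we prove here in full.

**Theorem 2** (Liitiäinen [2]). *Let the sample have the density (1), and fix $n,k\ge1$ and a real number $\alpha>n$. Then, as $M\to\infty$,*

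$$(M\log^{\alpha/2+1-n}M)\,E[d_{1,k}^\alpha]\to\frac{2^{n-\alpha/2-1}nV_n}{(k-1)!}\int_0^\infty g\Big(\frac1y\Big)dy<\infty .$$

Several ingredients of our proof come from earlier work.

- The functions $f$ and $g$ are from [2], as is the observation that the main contribution comes from points where $Mp(x)$ has order $\log^{n/2}M$. Our Lemma 1 is a variant of Lemma 4 in the preprint version of [2], and it starts from the same lower bound on $\omega_x(r)$.
- Rescaling the edge of a Gaussian sample by $\sqrt{2\log M}$ is classical in extreme value theory. Penrose [3] used this scale for the longest nearest neighbor edge.
- Combining a distributional limit with moment bounds obtained from binomial tails is a standard method; see [4], and [5] for bounds of Chernoff type.

The Lipschitz property of $d$ is also well known. Our contribution is to use it, together with a linear change of the radial variable, in place of the decompositions and error estimates of [2]. No lemma of these papers is assumed.

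## 4 Outline of the Proof

Near a point $x$, the typical spacing of the sample is $(Mp(x))^{-1/n}$, while the density changes appreciably over distances of order $1/\|x\|$. The two lengths agree on a sphere, whose radius we call $R$. We write $\|x\|=R+u/R$ and measure distances in units of $1/R$, so that $E[d_{1,k}^\alpha]$ becomes an integral over $u$.

Section 5 shows that on and inside the sphere, the moments of $d(x)$ are controlled by the typical spacing. Section 6 extends the bound outward by the triangle inequality and finds the limit for each fixed $u$. Section 7 integrates over $u$.

## 5 Auxiliary Results

We use three elementary facts. First, moving $x$ to $x'$ changes each distance $\|X_j-x\|$ by at most $\|x-x'\|$, so

$$d(x)\le d(x')+\|x-x'\|. \tag{2}$$

Second, $d(x)>r$ holds exactly when $B(x,r)$ contains fewer than $k$ of the points $X_2,\ldots,X_M$. Thus

$$P(d(x)>r)=P(N<k),\qquad N\sim\mathrm{Binomial}(M-1,\omega_x(r)). \tag{3}$$

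Third, rotating $x$ to $\|x\|e_1$ and substituting $z=x-ry$ gives

$$\omega_x(r)=p(x)\,r^n\int_{B(0,1)}\exp\Big(r\|x\|y^{(1)}-\tfrac12r^2\|y\|^2\Big)dy. \tag{4}$$

**Lemma 1.** *Let $x\in\Re^n$ and $m=(Mp(x))^{1/n}$. If $\|x\|\le m$, then for every $\beta>0$,*

$$E[(m\,d(x))^\beta]\le c(n,k,\beta).$$

*Proof.* We claim that for all $\tau\ge1$,

$$P(m\,d(x)>2\tau^2)\le 2^ke^{-V_n\tau^n/16}+kP(\|X_2\|>\tau). \tag{5}$$

Suppose that $\tau\le m$, and put $r=\tau/m\le1$. On the half ball $y^{(1)}\ge0$, the integrand in (4) is at least $e^{-1/2}>1/2$. Hence

$$\omega_x(r)\ge \tfrac14V_n\,p(x)r^n=\frac{V_n\tau^n}{4M}.$$

By (3), Markov's inequality and $M-1\ge M/2$,

$$P(d(x)>r)\le2^kE[2^{-N}]=2^k\Big(1-\frac{\omega_x(r)}2\Big)^{M-1}\le2^ke^{-V_n\tau^n/16}.$$

Since $2\tau^2/m\ge r$, this proves (5) for $\tau\le m$.

Suppose that $\tau>m$. Then $m\,d(x)>2\tau^2$ implies $d(x)>2\tau>\|x\|+\tau$. So at least one of the $k$ points $X_2,\ldots,X_{k+1}$ lies outside $B(0,\tau)$, and (5) follows from the union bound.

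The right side of (5) does not depend on $M$ or $x$, and it decays faster than every power of $\tau$. The lemma therefore follows from

$$E[(m\,d(x))^\beta]\le2^\beta\Big(1+\int_1^\infty2\beta\,\tau^{2\beta-1}P(m\,d(x)>2\tau^2)\,d\tau\Big).\qquad\square$$

## 6 The Critical Sphere

Let $R=R(M)>0$ be the unique solution of $Mp(Re_1)=R^n$, that is, of

$$2\log M=R^2+2n\log R+n\log(2\pi).$$

Then $R\to\infty$ and $R^2/\log M\to2$ as $M\to\infty$. For $u>-R^2$, define

$$x_u=\Big(R+\frac uR\Big)e_1,\qquad Z_M(u)=R\,d(x_u),\qquad q_M(u)=\exp\Big(-u-\frac{u^2}{2R^2}\Big).$$

Expanding $\|x_u\|^2$ in (1) gives

$$Mp(x_u)=R^nq_M(u). \tag{6}$$

We also have

$$q_M(u)\ge e^{|u|/2}\quad(-R^2<u\le0),\qquad q_M(u)\le e^{-u}\quad(u>0). \tag{7}$$

**Lemma 2.** *For every $\beta>0$ there is a constant $c=c(n,k,\beta)$ such that*

$$E[Z_M(u)^\beta]\le\begin{cases}c\,q_M(u)^{-\beta/n},&-R^2<u\le0,\\[2pt] c\,(1+u)^\beta,&u>0.\end{cases}$$

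*Proof.* Let $-R^2<u\le0$. By (6) and (7), the number $m=(Mp(x_u))^{1/n}$ satisfies

$$m=R\,q_M(u)^{1/n}\ge R\ge\|x_u\|.$$

Since $Z_M(u)=q_M(u)^{-1/n}\,m\,d(x_u)$, Lemma 1 gives the first bound.

Let $u>0$. By (2),

$$Z_M(u)\le Z_M(0)+u\le(1+u)\max\{Z_M(0),1\}.$$

The second bound now follows from the first one at $u=0$, after enlarging $c$. $\square$

**Lemma 3.** *For every fixed $u\in\Re$ and $\alpha>0$, as $M\to\infty$,*

$$E[Z_M(u)^\alpha]\to\frac{g(e^u)}{(k-1)!}.$$

*Proof.* We take $M$ so large that $u>-R^2$. Fix $t>0$. By (4) and (6),

$$M\omega_{x_u}\Big(\frac tR\Big)=q_M(u)\,t^n\int_{B(0,1)}\exp\Big(t\Big(1+\frac u{R^2}\Big)y^{(1)}-\frac{t^2\|y\|^2}{2R^2}\Big)dy\to e^{-u}f(t),$$

because the integrand converges uniformly on $B(0,1)$.

Put $\lambda=e^{-u}f(t)$, and let $G$ have the Gamma density $\omega^{k-1}e^{-\omega}/(k-1)!$ on $(0,\infty)$. By (3) and the Poisson limit of the binomial law,

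$$P(Z_M(u)>t)\to\sum_{j=0}^{k-1}e^{-\lambda}\frac{\lambda^j}{j!}=P(G>\lambda)=P\big(f^{-1}(e^uG)>t\big).$$

Thus $Z_M(u)$ converges in distribution to $f^{-1}(e^uG)$. By Lemma 2 and (7), $E[Z_M(u)^{2\alpha}]$ is bounded in $M$, so the variables $Z_M(u)^\alpha$ are uniformly integrable. Their means therefore converge to $E[f^{-1}(e^uG)^\alpha]=g(e^u)/(k-1)!$. $\square$

## 7 Proof of Theorem 2

The law of $d(x)$ depends only on $\|x\|$. Conditioning on $X_1$ and passing to polar coordinates, we obtain

$$E[d_{1,k}^\alpha]=nV_n\int_0^\infty s^{n-1}p(se_1)\,E[d(se_1)^\alpha]\,ds .$$

By (6), the substitution $s=R+u/R$ turns this into the identity

$$MR^{\alpha+2-2n}E[d_{1,k}^\alpha]=nV_n\int_{-R^2}^\infty\Big(1+\frac u{R^2}\Big)^{n-1}q_M(u)\,E[Z_M(u)^\alpha]\,du. \tag{8}$$

Extend the integrand by zero to $u\le-R^2$, and take $M$ so large that $R\ge1$. By Lemma 2 and (7), the integrand is at most

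$$c\,e^{-(\alpha/n-1)|u|/2}\quad\text{for }u\le0,\qquad\qquad c\,(1+u)^{n-1+\alpha}e^{-u}\quad\text{for }u>0,$$

where $c=c(n,k,\alpha)$. This majorant does not depend on $M$, and it is integrable because $\alpha>n$.

By Lemma 3, the integrand converges to $e^{-u}g(e^u)/(k-1)!$ for every $u$. Dominated convergence, followed by the substitution $y=e^{-u}$, gives

$$MR^{\alpha+2-2n}E[d_{1,k}^\alpha]\to\frac{nV_n}{(k-1)!}\int_{-\infty}^\infty e^{-u}g(e^u)\,du=\frac{nV_n}{(k-1)!}\int_0^\infty g\Big(\frac1y\Big)dy<\infty .$$

Multiplying by $(R^2/\log M)^{n-\alpha/2-1}$, which tends to $2^{n-\alpha/2-1}$, proves the theorem. $\square$
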